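# INEXACT NEWTON METHODS ON MEASURABLE RESTRICTED DOMAINS IN $\mathbb R^d$: A SHARP LOG LOG LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted convergence domains allow the Lipschitz constant $L$ of $F'$ on a ball to be replaced by a smaller constant $L_1$, valid on a subset that contains the iterates. We find the price of this replacement for $F(x)=y$ in $\mathbb R^d$ when the subset is any Borel set containing the initial point. We assume that $L_1$ also bounds the Taylor remainders on the subset, and that the residuals are quadratically controlled and depend on the Newton system with a small Lipschitz constant. For any $K>L_1$, a strict Kantorovich-type criterion written with $K$ gives the corresponding error bounds and Q-quadratic convergence, except for a fraction $O(\tau\log\log(16L/L_1))$ of the right-hand sides. Here $\tau$ is the omitted fraction of the ball. When $\tau L/L_1$ is large, Newton's method on the line attains this order, truncated at 1. An unbounded pointwise Lipschitz constant $g$ is allowed if $\log\log(16+g)$ is integrable, and no function of smaller order can replace $\log\log$.

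*2020 Mathematics Subject Classification:* 65H10, 49M15, 26B35.

*Key words and phrases:* inexact Newton method, semilocal convergence, restricted convergence domain, exceptional set.

## 1. Introduction

Equip $\mathbb R^d$ with any norm. Write $\bar U(x,r)$ for closed balls and $|S|$ for Lebesgue outer measure. We consider the equation

$$F(x)=y,\tag{1.1}$$

where $F$ is a continuous map from $U=\bar U(x_0,R)$ to $\mathbb R^d$. The inexact Newton method [6] is

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=b_n+r_n,\qquad b_n:=y-F(x_n).\tag{1.2}$$

After multiplying (1.1) by $F'(x_0)^{-1}$, we assume that $F'(x_0)=I$. As in [1, 14], the residuals satisfy

$$\|r_n\|\le\eta\|b_n\|^2.\tag{1.3}$$

We say that a pair $(x,z)$ *has constant* $\lambda$ if

$$\|F'(x)-F'(z)\|\le\lambda\|x-z\|,\qquad \|F(z)-P_x(z)\|\le\tfrac\lambda2\|x-z\|^2,\tag{1.4}$$

where $P_x(z):=F(x)+F'(x)(z-x)$. If the derivative is $L$-Lipschitz on $U$, all pairs have constant $L$. On a nonconvex set the second inequality is a separate assumption, as in Whitney [13].

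Kantorovich's theorem [9] and its inexact versions [7, 14] use Lipschitz data on a whole ball. Argyros and George [1] observed that it suffices to use the data of a smaller ball containing the iterates. This suggests a question. Suppose that all pairs from an *arbitrary* Borel set $D\ni x_0$ have constant $L_1$, and that $L/L_1$ is huge. Can $L_1$ still replace $L$?

For a single $y$ it cannot, since $x_1$ may be a point outside $D$ where $F'$ is singular. We therefore let $y$ range over

$$B:=\bar U(F(x_0),\alpha),\qquad \alpha>0,$$

and ask for how many $y$ the replacement fails.

To include $L=\infty$, call a Borel function $g$ with values in $[0,\infty]$ a *gauge* if every pair $(x,z)$ has constant $\max\{g(x),g(z)\}$ whenever this number is finite. In the situation above, $g=L_1$ on $D$ and $g=L$ elsewhere. Only (1.4) will be used, so $F'$ may be any Borel matrix function.

Fix $K>L_1>0$. Our convergence criterion is

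$$2\alpha(2\eta+K+\eta K\alpha)\le\nu<1.\tag{1.5}$$

We assume that the inner solver has the form $r_n=\mathcal R_n(F'(x_n),b_n)$, where

$$\begin{aligned}\|\mathcal R_n(A,b)\|&\le\eta\|b\|^2,\\ \|\mathcal R_n(A,b)-\mathcal R_n(A',b')\|&\le\tfrac1{20}\big(\|b-b'\|+\|A-A'\|\max\{\|b\|,\|b'\|\}\big)\end{aligned}\tag{1.6}$$

whenever $\|A-I\|,\|A'-I\|\le\nu$ and $\|b\|,\|b'\|\le\alpha$. This covers exact solves and the solvers of Section 3.2. It does not cover discontinuous stopping tests.

With $\tau:=|U\setminus D|/|U|$, the results are as follows.

(a) Under (1.5) and (1.6), the error bounds computed from $K$ hold, and convergence is Q-quadratic, outside a fraction $C\tau\log\log(16L/L_1)$ of $B$. Here $C$ depends only on $d$, $\nu$ and $K/L_1$, and is exponential in $d$.

(b) For Newton's method on the line, with $L_1\alpha<1/2$ fixed and $\tau L/L_1$ large, the worst-case fraction of failures has exact order $\min\{1,\tau\log\log(L/L_1)\}$.

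(c) Suppose $\log\log(16+g)$ is locally integrable. From almost every $x_0$ with $F'(x_0)$ invertible, Newton's method converges Q-quadratically for a set of $y$ of density one at $F(x_0)$. If $\log\log$ is replaced by a function of smaller order, convergence itself can fail.

Unlike in [1], the iterates are not confined to $D$. The theory of nonsmooth Newton methods [10, 11, 12] does not apply either, since it needs an approximation property at all points near the solution. Kummer [11] showed that Newton's method can fail at a root of a Lipschitz function; our example for (c) has a set of such roots of positive measure.

Several tools are borrowed. Gauges are modelled on the pointwise inequalities of [3, 8]. Passing to a nearest point of a good set is a classical device [4]. Crippa and De Lellis [5] combined pointwise Lipschitz inequalities with a bound on the concentration of trajectories in their study of flows.

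The decisive step here is Lemma 2.6. Roughly, the first harmful visit to a point $x\notin D$ must occur while the step length crosses the range from $\operatorname{dist}(x,D)$ to $(g(x)/L_1)\operatorname{dist}(x,D)$. Quadratic convergence crosses this range in a doubly logarithmic number of steps.

Section 2 gives the convergence analysis and proves its sharpness. Section 3 treats special cases and applications.

## 2. Semilocal convergence

We begin with the majorizing sequence and some parameters. Put $t_0=0$, $\beta_0=\alpha$ and

$$\mu_n=1-Kt_n,\quad \sigma_n=\frac{(1+\eta\beta_n)\beta_n}{\mu_n},\quad t_{n+1}=t_n+\sigma_n,\quad \beta_{n+1}=\eta\beta_n^2+\frac K2\sigma_n^2.$$

For $\eta=0$, $\{t_n\}$ is Kantorovich's sequence for $Kt^2/2-t+\alpha$. Set

$$e_n=\eta\beta_n,\qquad h_n=K\sigma_n/\mu_n,\qquad \kappa_n=h_n+2e_n,\qquad \Lambda_n=K\nu^{-2^n},$$

$$\mu=1-\nu,\qquad \varepsilon=\min\{1,(\sqrt{K/L_1}-1)/4\},\qquad R=2\alpha(1+\eta\alpha).$$

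For $G\ge1$, let $j(G)$ be the least positive integer $j$ with

$$\nu^{2^j}\le\frac{\varepsilon\mu^2}{500\,G},\tag{2.1}$$

and put $j(\infty)=\infty$. Then $j(G)+2\le C_1\log\log(16G)$, where $C_1$ depends only on $\nu$ and $K/L_1$.

**LEMMA 2.1.** *Under* (1.5), *for all $n\ge0$,*

$$2\kappa_n\le\nu^{2^n},\quad \beta_{n+1}\le\kappa_n\beta_n,\quad \sigma_{n+1}\le\kappa_n\sigma_n,\quad \mu_n\ge\mu,\quad \Lambda_{n+1}\sigma_{n+1}\le\mu_n/4.$$

*In particular, $t^*:=\lim t_n\le 2\sigma_0=R<1/K$.*

*Proof.* Condition (1.5) says that $2\kappa_0\le\nu$. Suppose $\mu_n>0$ and $\kappa_n\le1/2$. Then $\mu_{n+1}=(1-h_n)\mu_n\ge\mu_n/2$ and

$$\beta_{n+1}/\beta_n=e_n+\tfrac12h_n(1+e_n)\le\kappa_n-\tfrac12h_n\le\kappa_n(1-h_n).$$

Hence $e_{n+1}\le\kappa_ne_n$, $\sigma_{n+1}\le\kappa_n\sigma_n$ and $h_{n+1}\le2\kappa_nh_n$. Thus $\kappa_{n+1}\le2\kappa_n^2$, and the first three bounds follow by induction. Finally,

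$$\mu_n\ge\prod_{k\ge0}\big(1-\tfrac12\nu^{2^k}\big)\ge\prod_{k\ge0}\big(1+\nu^{2^k}\big)^{-1}=1-\nu,$$

and $K\sigma_{n+1}\le\kappa_nh_n\mu_n\le\frac14\nu^{2^{n+1}}\mu_n$. ∎

The main result is the following.

**THEOREM 2.2.** *Let $F:U\to\mathbb R^d$ be continuous, with gauge $g$ and $F'(x_0)=I$. Suppose that $x_0\in D:=\{x\in U:g(x)\le L_1\}$, and that* (1.5) *and* (1.6) *hold with $K>L_1$. Then there is a Borel set $Y\subseteq B$ with*

$$|B\setminus Y|\le64^d\int_{U\setminus D}\big(j(g/L_1)+2\big)\,dx\le64^dC_1\int_{U\setminus D}\log\log\frac{16g}{L_1}\,dx\tag{2.2}$$

*such that, for each $y\in Y$, the sequence* (1.2) *is well defined, stays in $\bar U(x_0,t^*)$ and converges Q-quadratically to a solution $x^*\in\bar D$ of* (1.1). *Moreover, for all $n\ge0$,*

$$\|s_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le t^*-t_n,\qquad \|b_{n+1}\|\le\eta\|b_n\|^2+\tfrac K2\|s_n\|^2.\tag{2.3}$$

The proof uses four lemmas, all under these hypotheses. Define

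$$\rho(x)=\operatorname{dist}(x,D),\qquad u(x)=\rho(x)g(x)/L_1,$$

with $u(x)=\infty$ if $g(x)=\infty$. Then $u=0$ on $D$ and $u\ge\rho$ on $U$. At scales well above $u$, a point behaves as if it belonged to $D$.

**LEMMA 2.3.** *If $\|x-x'\|\le t$ and $u(x),u(x')\le\varepsilon t$, then*

$$\|F'(x)-F'(x')\|\le Kt,\qquad \|F(x')-P_x(x')\|\le Kt^2/2.$$

*Proof.* We may assume $t>0$. Let $a>\varepsilon$. Choose $z\in D$ with $\|x-z\|\le at$ and $\max\{g(x),L_1\}\|x-z\|\le aL_1t$. Choose $z'$ likewise for $x'$. Then $\|z-z'\|\le(1+2a)t$, and passing through $z$ and $z'$ gives

$$\|F'(x)-F'(x')\|\le(1+4a)L_1t.$$

Next, $F(x')-P_x(x')$ is the sum of the three vectors

$$F(x')-P_{z'}(x'),$$
$$F(z')-P_z(z')+(F'(z')-F'(z))(x'-z'),$$
$$P_z(x)-F(x)+(F'(z)-F'(x))(x'-x).$$

Their norms are at most $L_1t^2/2$ times $a^2$, $(1+2a)^2+2a(1+2a)$ and $a^2+2a$, respectively. These factors add up to at most $(1+4a)^2$. Let $a\downarrow\varepsilon$ and use $(1+4\varepsilon)^2L_1\le K$. ∎

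Write $A_n=F'(x_n)$ and regard the iterates as functions of $y$. Put $Y_0=B$. For $n\ge1$, let $Y_n$ consist of those $y\in Y_{n-1}$ for which

$$g(x_n)\le\Lambda_n,\qquad u(x_n)\le\varepsilon\min\{\|s_{n-1}\|,\|b_n\|/4\}.\tag{2.4}$$

The next lemma shows that this recursive definition makes sense. The sets $Y_n$ are Borel.

**LEMMA 2.4.** *If $y\in Y_n$, then $\|A_n-I\|\le Kt_n\le\nu$, $\|b_n\|\le\beta_n$, the point $x_{n+1}\in\bar U(x_0,t_{n+1})$ is well defined, and*

$$\|r_n\|\le\tfrac14\|b_n\|\le\|s_n\|\le\frac{\sigma_n}{\beta_n}\|b_n\|\le\min\Big\{\sigma_n,\frac2\mu\|b_n\|\Big\}.\tag{2.5}$$

*If $y\in Y_{n+1}$, then also*

$$\|A_{n+1}-A_n\|\le K\|s_n\|,\qquad \|b_{n+1}\|\le\eta\|b_n\|^2+\tfrac K2\|s_n\|^2\le\kappa_n\|b_n\|.\tag{2.6}$$

*Proof.* The bounds on $A_n$ and $b_n$ hold for $n=0$. If they hold for $n$, then $\|A_n^{-1}\|\le1/\mu_n$, $\|A_n\|\le2$ and $\|r_n\|\le e_n\|b_n\|\le\|b_n\|/4$. This gives (2.5).

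For $y\in Y_{n+1}$, (2.4), (2.5) and $u(x_0)=0$ show that $u(x_n),u(x_{n+1})\le\varepsilon\|s_n\|$. Apply Lemma 2.3 with $t=\|s_n\|$, and note that

$$b_{n+1}=-r_n-\big(F(x_{n+1})-P_{x_n}(x_{n+1})\big).$$

Since $\eta\|b_n\|^2+\frac K2\|s_n\|^2\le\beta_{n+1}(\|b_n\|/\beta_n)^2$, we obtain (2.6) and the bounds on $A_{n+1}$ and $b_{n+1}$. ∎

Next we show that the iterates do not concentrate as $y$ varies. Primed iterates, steps and residuals belong to a second right-hand side $y'$.

**LEMMA 2.5.** *The map $x_{n+1}:Y_n\to U$ is Lipschitz with constant $10/\mu$, and for every $T\subseteq U$,*

$$|\{y\in Y_n:x_{n+1}(y)\in T\}|\le64^d|T|.$$

*Proof.* Let $y,y'\in Y_n$. Put $\Delta=y-y'$, $\delta=\|\Delta\|$, $w_k=x_k-x_k'$ and $v_k=F(x_k')-P_{x_k}(x_k')$. From (1.2),

$$b_k-b_k'=\Delta-A_kw_k+v_k,\tag{2.7}$$

$$A_kw_{k+1}-\Delta=v_k+(A_k'-A_k)s_k'+r_k-r_k'.\tag{2.8}$$

Define a decreasing sequence by $\delta_0=\infty$ and $\delta_k=\mu_{k-1}\sigma_k/2$. We claim that, for $k\le n$,

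$$\delta\le\delta_k\quad\Longrightarrow\quad\|A_kw_{k+1}-\Delta\|\le\tfrac34\delta.\tag{2.9}$$

For $k=0$ this follows from (1.6). Let $k\ge1$ and $\delta\le\delta_k$, and assume (2.9) for $k-1$. Then $\|w_k\|\le7\delta/(4\mu_{k-1})$. The pair $(x_k,x_k')$ has constant $\Lambda_k\le\mu_{k-1}/(4\sigma_k)$, so

$$\|v_k\|\le\tfrac{49}{256}\delta,\qquad \sigma_k\|A_k-A_k'\|\le\tfrac{112}{256}\delta.$$

By (2.6), $\|(A_k-A_{k-1})w_k\|\le\frac74h_{k-1}\delta\le\frac78\delta$. Hence (2.7) gives

$$\|b_k-b_k'\|\le\big(\tfrac34+\tfrac78+\tfrac{49}{256}\big)\delta=\tfrac{465}{256}\delta.$$

Since $\beta_k\le\sigma_k$, condition (1.6) yields $\|r_k-r_k'\|\le\frac{29}{256}\delta$. The right side of (2.8) thus has norm at most $\frac{190}{256}\delta$, which proves (2.9).

Let $k\le n$ be the largest index with $\delta\le\delta_k$. Then $\|w_{k+1}\|\le2\delta/\mu$. If $k<n$, then $\sigma_{k+1}<2\delta/\mu$, and so

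$$\|w_{n+1}\|\le\|w_{k+1}\|+4\sigma_{k+1}\le10\delta/\mu.$$

This proves the Lipschitz bound.

For $n=0$, the measure bound follows from $\|w_1\|\ge\delta/4$. Let $n\ge1$, and let $V\subseteq Y_n$ be the preimage of a set of diameter $\theta$. For $y,y'\in V$ we have $\|w_n\|\le2\sigma_n+\theta$, and (2.8) gives

$$\delta\le2\theta+\tfrac12\Lambda_n(2\sigma_n+\theta)^2+\Lambda_n\sigma_n(2\sigma_n+\theta)+2\eta\beta_n^2.$$

At $\theta=0$ the right side is $4\Lambda_n\sigma_n^2+2e_n\beta_n\le3\delta_n$. Thus $\operatorname{diam}V\le\frac72\delta_n$ for all small $\theta$.

By (2.9), $\delta\le\delta_n$ implies $\delta\le8\theta$ on $V$. If $16\theta\le\delta_n$, the relation $\|y-y'\|\le\delta_n$ is therefore an equivalence relation on $V$, with classes of diameter at most $8\theta$. Balls of radius $\delta_n/2$ about representatives of the classes are disjoint and lie in one ball of radius $4\delta_n$. So there are at most $8^d$ classes.

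Applying this to fine covers of $T$ proves the bound for the $d$-dimensional Hausdorff measure of the norm. That measure is a constant multiple of Lebesgue outer measure. ∎

Let $T_n:=x_n(Y_{n-1}\setminus Y_n)$ be the set of points at which (2.4) first fails at step $n$. It is measurable, being a Lipschitz image of a Borel set, and it does not meet $D$. A point may lie in different sets $T_n$ because of different right-hand sides. Nevertheless, it lies in few of them.

**LEMMA 2.6.** *A point $x\in U\setminus D$ belongs to at most $j(g(x)/L_1)+2$ of the sets $T_n$.*

*Proof.* We may assume $G:=g(x)/L_1<\infty$. It suffices to rule out $x\in T_n\cap T_m$ with $n>j(G)$ and $m\ge n+2$. Suppose that

$$x=x_n=x_m',\qquad y\in Y_{n-1}\setminus Y_n,\qquad y'\in Y_{m-1}.$$

By (2.1), $g(x)\le\Lambda_{n-1}$. Hence the pair $(x_{n-1},x)$ has constant $\Lambda_{n-1}$, and

$$\|b_n\|\le\|r_{n-1}\|+\tfrac12\Lambda_{n-1}\|s_{n-1}\|^2\le2\|s_{n-1}\|.$$

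The failure of (2.4) for $y$ therefore means that

$$G\rho(x)>\varepsilon\|b_n\|/4.\tag{2.10}$$

In the same way, $\|b_m'\|\le2\|s_{m-1}'\|$. Also $\rho(x)\le\|s_{m-1}'\|+u(x_{m-1}')\le2\|s_{m-1}'\|$. Put $q=\nu^{2^n}$. Since $m-1\ge n+1$, estimates (2.5) and (2.6) give

$$\max\{\rho(x),\|b_m'\|\}\le\frac4\mu\|b_{m-1}'\|\le\frac{2q}\mu\|b_n'\|.\tag{2.11}$$

It remains to compare $b_n'$ with $b_n$. We have

$$y-y'=b_n-b_m',\qquad b_n'-b_m'=F(x)-F(x_n').$$

The pair $(x_n',x)$ has constant $\Lambda_n$, and $\|x-x_n'\|=\|x_m'-x_n'\|\le2\sigma_n$. Using Lemma 2.5 on $Y_{n-1}$, we get

$$\|F(x)-F(x_n')\|\le(2+\Lambda_n\sigma_n)\|x_n-x_n'\|\le\frac{30}\mu\|y-y'\|.$$

Consequently,

$$\|b_n'\|\le\frac{30}\mu\|b_n\|+\frac{31}\mu\|b_m'\|\le\frac{30}\mu\|b_n\|+\frac{62q}{\mu^2}\|b_n'\|.$$

By (2.1), $q\le\varepsilon\mu^2/(500G)$, so $\|b_n'\|\le60\|b_n\|/\mu$. Now (2.11) gives

$$G\rho(x)\le120\,qG\mu^{-2}\|b_n\|\le\varepsilon\|b_n\|/4,$$

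contrary to (2.10). ∎

*Proof of Theorem 2.2.* Put $Y=\bigcap_nY_n$. By Lemma 2.5,

$$|B\setminus Y|=\sum_{n\ge1}|Y_{n-1}\setminus Y_n|\le64^d\sum_{n\ge1}|T_n|,$$

and Lemma 2.6 gives (2.2).

Let $y\in Y$. By Lemma 2.4, $\{x_n\}$ converges to some $x^*$ and (2.3) holds. Since $b_n\to0$ and $\rho(x_n)\le\|b_n\|$, we have $F(x^*)=y$ and $x^*\in\bar D$.

By (2.5) and (2.6), $\|b_{n+1}\|\le(\eta+2K\mu^{-2})\|b_n\|^2$ and $\|x_n-x^*\|\le4\|b_n\|/\mu$. For large $n$ we also have

$$\|x_n-x^*\|\ge\|s_n\|-\|x_{n+1}-x^*\|\ge\Big(\frac14-\frac{4\kappa_n}\mu\Big)\|b_n\|\ge\frac15\|b_n\|.$$

Thus $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2)$. ∎

The solution is unique in the restricted domain.

**PROPOSITION 2.7.** *Under the hypotheses of Theorem 2.2, for $y\in Y$ the point $x^*$ is the only solution of* (1.1) *in $\bar D$.*

*Proof.* Let $z\in\bar D$ be a solution. Assume $\|z-x_n\|\le\mu_n/K$, which is true for $n=0$. Put $t=\max\{\|z-x_n\|,\sigma_n\}\le\mu_n/K$. Lemma 2.3, applied to $x_n$ and to points of $D$ tending to $z$, gives

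$$\|b_n-A_n(z-x_n)\|\le Kt^2/2\le\mu_nt/2.$$

Hence $\|z-x_n\|\le\sigma_n+t/2$, so $t\le2\sigma_n$. It follows that

$$\|z-x_{n+1}\|\le\frac{2K\sigma_n^2+\eta\beta_n^2}{\mu_n}\le(2h_n+e_n)\sigma_n\le\sigma_n\le\frac{\mu_{n+1}}K.$$

By induction this holds for all $n$, so $x_n\to z$. ∎

**COROLLARY 2.8.** *Let $F$ be continuous on an open subset of $\mathbb R^d$, with a gauge $g$ such that $\log\log(16+g)$ is locally integrable. For almost every $x_0$ with $F'(x_0)$ invertible, the set of $y$ for which Newton's method from $x_0$ converges Q-quadratically to a solution has density one at $F(x_0)$.*

*Proof.* Almost every $x_0$ has $g(x_0)<\infty$ and is a Lebesgue point of all the functions $f_m=1_{\{g>m\}}\log\log(16+g)$, $m\in\mathbb N$. Fix $m\ge\max\{16,g(x_0)\}$.

Apply Theorem 2.2 to $F'(x_0)^{-1}F$, with gauge $\|F'(x_0)^{-1}\|g$ and with $\eta=0$, $L_1=1/(8\alpha)$, $K=2L_1$, $\nu=1/2$. For small $\alpha$, the last integral in (2.2) is at most $\int_Uf_m$. This is $o(\alpha^d)$, because $f_m(x_0)=0$. ∎

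We now show that the double logarithm cannot be improved. Both examples modify $F_0(x)=x^2/2$ on small intervals, called *traps*.

Let $x^*,z_0\in[1,2]$ be distinct and let $y=F_0(x^*)$. The Newton sequence of $F_0$ is $z_{n+1}=z_n/2+y/z_n$, and $\xi_n=z_n-x^*$ satisfies $\xi_{n+1}=\xi_n^2/(2z_n)$. Thus $\xi_{n+1}\ge\xi_n^2/8$ for $n\ge0$, and $\xi_{n+1}\le\xi_n/2$ for $n\ge1$. Therefore

$$z_n\downarrow x^*,\qquad z_n-z_{n+1}>\big(|z_0-x^*|/8\big)^{2^n}\qquad(n\ge1).\tag{2.12}$$

**THEOREM 2.9.** *Let $d=1$, $\eta=0$, $L_1=1$ and $0<\alpha<1/2$. There is $c=c(\alpha)>0$ with the following property. If $0<\tau<1$ and $L\ge1/(c\tau)$, there are a nondecreasing $F\in C^\infty(U)$ and a closed set $D\subseteq U$ containing $x_0$ such that:*

- *$F'(x_0)=1$, $|F''|\le L$, all pairs in $D$ have constant $1$, and $|U\setminus D|\le\tau|U|$;*
- *Newton's method stops at a zero of $F'$ that is not a solution, for a set of $y\in B$ of measure at least $c\min\{1,\tau\log\log L\}\,|B|$.*

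*Proof.* Take $x_0=1$. Fix a smooth even function $\psi\ge0$ on $[-\frac12,\frac12]$ that has mean one, equals one near the endpoints, and vanishes on the middle third.

Divide $(1,1+\alpha]$ into $M$ cells of length $\ell=\alpha/M$. On a cell with midpoint $m$ that is chosen as a trap, put $F'(x)=x\,\psi((x-m)/\ell)$. Elsewhere put $F'(x)=x$, and let $F(1)=1/2$. Since $\psi$ is even with mean one, $F=F_0$ and $F'=F_0'$ on the complement $D$ of the open traps. Also $|F''|\le C_0/\ell$ with an absolute constant $C_0$. Take $M=\lfloor\alpha L/C_0\rfloor$. By choosing $c$ small we may assume that $M$ and $\tau M$ are large.

Let $y\in J:=[\frac12+\frac\alpha2,\frac12+\alpha]$ and $z_0=1$. Then $x^*-1\ge\alpha/3$ and $z_n\in(1,1+\alpha]$ for $n\ge1$. By (2.12), the points $z_1,\dots,z_N$ lie in distinct cells, where $N=\lceil\frac12\log\log L\rceil$.

We have $dz_1/dy=1$ and

$$\frac{dz_{n+1}}{dy}=\frac1{z_n}+\Big(\frac12-\frac y{z_n^2}\Big)\frac{dz_n}{dy},\qquad 0\le\frac12-\frac y{z_n^2}\le\frac18\qquad(n\ge1).$$

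So $2/3\le dz_n/dy\le8/7$. Let $W$ be the union of the middle thirds of all cells. The interval $z_n(J)$ has length at least $\alpha/3$, so for large $M$ it meets $W$ in measure at least $\alpha/10$. Hence

$$|\{y\in J:z_n(y)\in W\}|\ge\alpha/12.$$

Choose $k=\lfloor M\min\{\tau,1/(2N)\}\rfloor$ traps uniformly at random, and put $p=k/M$. Fix $y\in J$ and $n\le N$. The probability that $z_n$ is the first term lying in a trap is at least $p-(n-1)p^2\ge p/2$. These events are disjoint for different $n$. On the $n$th event $x_n=z_n$, and $F'(x_n)=0$ if $z_n\in W$.

The expected measure of the set of $y$ for which the method stops is thus at least

$$N\cdot\frac p2\cdot\frac\alpha{12}\ge\frac\alpha{48}\min\{N\tau,1/2\}.$$

Some choice of traps achieves this bound. Only finitely many $y$ are values of $F$ on the middle thirds of the traps, and we discard them. ∎

**THEOREM 2.10.** *Let $\Phi:[1,\infty)\to[0,\infty)$ be Borel, with $\Phi(t)=o(\log\log t)$ as $t\to\infty$. There is a nondecreasing Lipschitz function $F$ on $(0,4)$ with an almost everywhere finite gauge $g\ge1$ such that $\int\Phi(g)\,dx<\infty$, and a set $E\subset(1,2)$ with $|E|>1/2$ on which $F'\ge1$, with the following property. For almost every $(x_0,x^*)\in(1,2)\times E$, Newton's method from $x_0$ does not converge to a solution of $F(x)=F(x^*)$.*

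*Proof.* Choose integers $k_1<k_2<\cdots$ such that $\sum1/k_i<1/2$ and, with $\ell_i=2^{-2^{k_i}}$,

$$\Phi(t)\le2^{-i}\log\log t\qquad\text{for }t\ge1/\ell_i.$$

A *cell of level $i$* is a half-open dyadic subinterval of $[1,2)$ of length $\ell_i$. Mark the cells independently, those of level $i$ with probability $1/k_i$. The traps are the maximal marked cells, and $T$ is their union.

In each trap $[a,b)$, an independent fair coin selects one half-open half as the flat half. Let $F$ be continuous on $[a,b]$, equal to $F_0$ at $a$ and $b$, constant on the flat half, and of slope $a+b$ on the other half. Put $F=F_0$ off $T$. As a uniform limit of nondecreasing $4$-Lipschitz functions, $F$ has both properties.

Let $F'$ be the slope on each half of a trap, and let $F'(x)=x$ off $T$. If $x\in[1,2)\setminus T$, then $F=F_0$ at the endpoints of every cell containing $x$. It follows that $F'$ is the derivative of $F$ wherever the latter exists. It also follows that an irrational $x^*\in(1,2)\setminus T$ is the only solution of $F(x)=F(x^*)$.

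*The gauge.* Put $g=1$ off $T$. On $T$ put $g(x)=8/\omega(x)$, where $\omega(x)$ is the distance to the endpoints of the half containing $x$. Pairs off $T$ have constant $1$, and pairs in one half have constant $0$. For all pairs, the left sides in (1.4) are at most $4$ and $4|x-z|$. Since $|x-z|\ge\omega(x)$ when $z$ lies outside the half containing $x$, the function $g$ is a gauge.

On a trap of level $i$ we have $g\ge1/\ell_i$, and $\log g$ has mean $1+\log(32/\ell_i)$. By Jensen's inequality, $\Phi(g)$ has mean at most $3k_i2^{-i}$ there. Hence

$$\mathbb E\int_T\Phi(g)\,dx\le\sum_i\frac1{k_i}\cdot3k_i2^{-i}<\infty,\qquad \mathbb E|T|<\frac12.$$

*The iteration.* Fix distinct $x_0,x^*\in(1,2)$ with $x^*$ irrational, and put $y=F_0(x^*)$. A Newton step from the sloping half of $[a,b)$ leads to

$$v+(x^*-v)\frac{x^*+v}{2(a+b)},\qquad v\in\{a,b\},$$

which lies strictly between $v$ and $x^*$. Let $Z$ consist of $x_0$ and these points, taken over all cells. This is a nonrandom countable subset of $[1,2]\setminus\{x^*\}$.

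By (2.12), the Newton sequence of $F_0$ from any $z_0\in Z$ meets at least $k_i/2$ cells of level $i$, for all large $i$. The probability that none of these is marked is at most $e^{-1/2}$. The levels are independent, so almost surely every such sequence meets $T$.

The Newton sequence of $F$ follows that of $F_0$ until it enters $T$. It then either stops or jumps to $Z$. Almost surely, therefore, it stops or visits $T$ infinitely often. If it converges to $x^*\notin T$, it must enter infinitely many different traps, because $x^*$ lies in the closure of none.

Now fix the marks, and reveal the coin of a trap when the sequence first enters it. The point of entry depends only on coins revealed earlier, so the method stops there with conditional probability $1/2$. Entering infinitely many different traps thus has probability zero.

By Fubini's theorem, almost surely the pairs $(x_0,x^*)$ with $x^*\notin T$ and $x_n\to x^*$ form a null set. Choose such a realization with $|T|<1/2$ and $\int\Phi(g)\,dx<\infty$. Let $E$ be the set of irrational points of $(1,2)\setminus T$ at which $F$ is differentiable. ∎

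**REMARK 2.11.** In Theorem 2.10 we have $F=F_0$ on $E$. So for almost every $x_0\in E$, the successful right-hand sides have density zero at $F(x_0)$. Corollary 2.8 therefore fails with $\Phi$ in place of $\log\log$, even if only convergence is asked for.

## 3. Special cases and applications

**3.1. Special case: Kantorovich-type condition.** Let $\eta=0$. Suppose $F'$ is $L$-Lipschitz on $U$, and all pairs in a Borel set $D\ni x_0$ have constant $L_1<L$. A constant $K>L_1$ satisfying (1.5) exists exactly when

$$L_1\alpha<1/2.$$

This is the strict Kantorovich criterion for the restricted constant. Theorem 2.2 gives Kantorovich's error bounds for any such $K$, outside a set of measure at most

$$64^d\big(j(L/L_1)+2\big)\,|U\setminus D|.$$

Together with Theorem 2.9, rescaled to arbitrary $L_1$, this proves (b). For example, let $L_1\alpha=1/8$, $K=2L_1$ and $\nu=1/2$. Raising $L/L_1$ from $10$ to $10^{100}$ raises the factor $j+2$ only from $7$ to $11$.

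**3.2. Application: inner solvers.** The damped step $s=A^{-1}b/(1+\eta\|b\|)$, of the kind used in [2], has residual

$$\mathcal R(A,b)=-\frac{\eta\|b\|}{1+\eta\|b\|}\,b.$$

This is $2\eta\alpha$-Lipschitz on $\|b\|\le\alpha$, so (1.6) holds if $\eta\alpha\le1/40$.

For an iterative solver, let $\eta>0$ and $Q=I-A$. Given $b\ne0$, define an integer $k$ and $\theta\in[0,1)$ by $\nu^{k+\theta-1}=\eta\|b\|$. Starting from $s=0$, take $k$ Richardson steps $s\mapsto s+(b-As)$, and one more step damped by $\theta$. Then

$$\mathcal R(A,b)=-\big((1-\theta)Q^k+\theta Q^{k+1}\big)b,\qquad \|\mathcal R(A,b)\|\le\nu^k\|b\|\le\eta\|b\|^2.$$

With $\mathcal R(A,0)=0$, this map is continuous. On the region belonging to a given $k$, its local Lipschitz constants are at most $\nu^k(1+2/\log(1/\nu))$ in $b$ and $(k+1)\nu^{k-1}\|b\|$ in $A$. Hence (1.6) holds when $\eta\alpha$ is small enough in terms of $\nu$.

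Condition (1.3) alone does not suffice for Theorem 2.2. Fix $\eta>0$ and $\alpha$ satisfying (1.5) with some $K>1$. In the construction of Theorem 2.9, make every $\lceil1/\tau\rceil$th cell a trap, and take $L=C/\tau$. For $y\in J$, condition (1.3) allows any $x_1$ within $\eta\alpha^2/4$ of $z_1$. If $C=C(\alpha,\eta)$ is large, this range contains a whole trap. The method can then be stopped for almost every $y\in J$, although $\tau\log\log L\to0$ as $\tau\to0$.

**3.3. Application: derivatives unbounded on every interval.** Let $\{q_k\}$ be dense in $(0,1)$, and consider Pompeiu's function

$$F(x)=\sum_{k\ge1}2^{-k}\sqrt[3]{x-q_k},$$

with $F'$ computed termwise. Since $F'$ is unbounded on every subinterval of $(0,1)$, no interval can serve as a restricted domain.

For the cube root, a pair of nonzero points has constant $C\min\{|x|,|z|\}^{-5/3}$, with $C$ absolute. For points of equal sign this is Taylor's formula. For opposite signs it follows by estimating each term in (1.4), since $|x-z|=|x|+|z|$. Hence

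$$g(x)=2C\sum_{k\ge1}2^{-k}|x-q_k|^{-5/3}$$

is a gauge for $F$. Its square root is at most $\sqrt{2C}\sum2^{-k/2}|x-q_k|^{-5/6}$, which is integrable on $(0,1)$. By Corollary 2.8, Newton's method from almost every $x_0$ converges Q-quadratically for a set of $y$ of density one at $F(x_0)$.
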